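# Sharp error exponents for convex approximations of a class of mixed-integer recourse models with finitely many scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how close to convex a mixed-integer recourse function with $N$ scenarios can be, for models with one recourse constraint, a semi-periodic value function, and rational constraint data. For algebraic costs there are three cases. The smallest possible error of a convex approximation is of order $1/N$, or eventually zero, or equal to $N^{-2-2/D+o(1)}$, where the integer $D$ is determined by the kinks of the value function. For semi-periodic models with $m$ non-redundant rational batch sizes and fractional production, the last case holds with $D=m+1$ for almost all costs. If the scenarios must be equally likely, the error for these models is $N^{-2-1/m+o(1)}$. We also give models for which exact convexity requires a doubly exponential number of scenarios.

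**Key words:** mixed-integer recourse, convex approximation, discrete distributions, lower bounds

**Mathematics Subject Classification:** 90C15, 90C11, 11J13

## 1. Introduction

We study the two-stage problem
$$\min_{x\in X}\; cx+Q(Tx),$$
where
$$Q(t):=\mathbb E_\omega[v(\omega-t)],\qquad t\in\mathbb R,$$
and, for $s\in\mathbb R$,
$$\begin{array}{lll}v(s):=&\min_{y,z}&qy+\bar qz\\ &\text{s.t.}&wy+\bar wz\ge s,\quad (y,z)\in C,\\ &&y\in\mathbb R_+^{m'},\ z\in\mathbb Z_+^{m}.\end{array}$$
One may think of $\omega$ as demand, of $z$ as numbers of batches, and of $y$ as fractional production. The polyhedron $C$ collects the side constraints.

Van der Vlerk [15] analyzed this model for semi-periodic $v$, by reading one period of $v$ as the cumulative distribution function (cdf) of a random variable $\upsilon$. Building on [4], he showed that $Q$ is convex if $\omega$ has a probability density function (pdf) of the form
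$$f(t)=G(t+1)-G(t),\tag{1}$$
with $G$ a cdf with finite mean. He also constructed convex approximations with error at most $|\Delta|f_{\omega-\upsilon}/4$, a quarter of the total variation of the pdf of $\omega-\upsilon$.

If $v$ is continuous, then $\omega-\upsilon$ has a pdf even if $\omega$ is discrete. His bound therefore applies to models with finitely many scenarios. Our aim is to find out how far it can be improved for such models. Define
$$d(\omega):=\inf\Big\{\sup_{t\in\mathbb R}|Q(t)-\tilde Q(t)|\;:\;\tilde Q:\mathbb R\to\mathbb R\text{ convex}\Big\}.$$
Let $d_N$ be the infimum of $d(\omega)$ over all distributions with at most $N$ realizations. Let $\bar d_N$ be the infimum over distributions given by at most $N$ equally likely scenarios, with repetitions allowed. No choice of $N$ scenarios and no convex approximation can give a uniform error below $d_N$.

For semi-periodic models with rational constraint data and algebraic costs, we prove the following classification.

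| Value function | $d_N$ | $\bar d_N$ |
|---|---|---|
| discontinuous | $\Theta(1/N)$ | $\Theta(1/N)$ |
| continuous, $r=0$ | $0$ for large $N$ | $0$ for large $N$ |
| continuous, $r\ge1$ | $N^{-2-2/D+o(1)}$ | $N^{-2-1/r+o(1)}$ |

Here $r$ is the rank of the kink positions modulo $\mathbb Q$. The concave kinks define a random walk on $\mathbb Z^r$, and $D$ is $r+1$ if this walk has a drift and $r$ if it has none. The last row also holds for almost all costs in the batch models of Example 2.1, with $r=m$ and $D=m+1$.

By comparison, the bound of [15] is never below $1/(2N)$. Indeed, $\upsilon$ takes values in $[0,1]$ after scaling, and some scenario has probability at least $1/N$, so that $f_{\omega-\upsilon}$ reaches height $1/N$.

Total variation bounds have since been sharpened [10, 14] and extended to general mixed-integer recourse [5, 9, 12]. These results concern continuous distributions. The sharpness results in [5, 10] exhibit unfavorable densities, whereas our lower bounds hold for every distribution with $N$ scenarios. For simple integer recourse, an upper bound that needs no density is given in [13]. We know of no earlier result on the rate of $d_N$ for continuous mixed-integer value functions. Our methods are closest to the Fourier analysis of power sums [7] and of random walks on the circle [2, 3].

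Section 2 describes the kinks of $v$. Section 3 gives the lower bounds, and treats equally likely scenarios and exact convexity. Section 4 constructs scenarios with unequal probabilities that attain the general lower bound. Section 5 concludes.

## 2. The kinks of the second-stage value function

Throughout, $v$ is finite-valued and

(i) $v(s)=0$ for $s\le0$;

(ii) $v(s+1)=v(s)+1$ for $s\ge0$;

(iii) $w$ and $\bar w$ are rational, and $C$ is a rational polyhedron.

Assumptions (i) and (ii) are taken from [15], after scaling. The costs $q$ and $\bar q$ may be any real numbers.

We write $\langle s\rangle$ for the fractional part of $s$, $\|s\|$ for its distance to $\mathbb Z$, and $\delta_s$ for the unit mass at $s$. For a finite measure $\mu$, let $\hat\mu(k):=\int e^{-2\pi iks}\mu(ds)$. Second derivatives are taken in the sense of distributions. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that may depend on $v$ and on the auxiliary parameters $\varepsilon,\eta,W$ below.

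Our starting point is that an irrational kink is always concave. The proof uses the standard reduction of Meyer [6].

**Lemma 2.1** *On $[0,1]$ the function $v$ is piecewise linear with finitely many pieces, and it is concave near each irrational point. If the costs are algebraic numbers, then so are the slopes and breakpoints.*

PROOF. The points $(s,y,z)$ with $0\le s\le1$ that satisfy the linear constraints form a pointed rational polyhedron. It is the sum of a polytope and a cone generated by finitely many integer vectors $(0,y^i,z^i)$. These vectors have non-negative cost, because $v$ is finite. Subtracting integer multiples of them moves any feasible solution into a fixed rational box, without changing $s$ or increasing the cost.

Hence, on $[0,1]$, $v$ is the minimum of finitely many functions $v_z$, each obtained by minimizing over $y$ in a rational polytope in the variables $(s,y)$. Each $v_z$ is piecewise linear on an interval and $+\infty$ outside it. Its endpoints and breakpoints are $s$-coordinates of vertices, so they are rational. Near an irrational point, $v$ is therefore a minimum of affine functions. The coefficients of all affine pieces are rational combinations of the costs, which gives the last claim. □

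As in [15], let $F$ be the cdf that coincides with $v$ on $[0,1]$. Then
$$v(s)=\sum_{k\ge0}F(s-k),\qquad v(s)-v(s-1)=F(s).\tag{2}$$

*From now on $v$ is continuous, except in Remark 3.1.* Then $\chi:=F''$ is a signed measure on $[0,1]$ with finitely many atoms and total mass zero. By Lemma 2.1 its positive atoms lie at rational points. Let $W_0$ be the least common denominator of these points. Denote the negative atoms by $-\gamma_j\delta_{\kappa_j}$, $j=1,\dots,J$. For $k\in\mathbb Z$ define
$$P(k):=\sum_j\gamma_j\big(1-e^{-2\pi ik\kappa_j}\big),\qquad A(k):=\sum_j\gamma_j\langle k\kappa_j\rangle\big(1-\langle k\kappa_j\rangle\big).$$
The positive atoms have total mass $\sum_j\gamma_j$, so that
$$\hat\chi(k)=P(k),\qquad k\in W_0\mathbb Z.\tag{3}$$

The $\kappa_j$ generate a torsion-free subgroup of $\mathbb R/\mathbb Q$, of rank $r$ say. Thus there exist $\theta\in\mathbb R^r$ and vectors $u_j$ generating $\mathbb Z^r$ such that $1,\theta_1,\dots,\theta_r$ are linearly independent over $\mathbb Q$ and $\kappa_j-u_j\cdot\theta\in\mathbb Q$ for all $j$. Put
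$$b:=\sum_j\gamma_ju_j,\qquad D:=\begin{cases}r,&b=0,\\ r+1,&b\ne0.\end{cases}$$
Another choice of $\theta$ multiplies the *drift* $b$ by an invertible matrix, so $D$ is well defined. Fix a multiple $W_1$ of $W_0$ with $W_1(\kappa_j-u_j\cdot\theta)\in\mathbb Z$ for all $j$. Let $\xi(k)\in[-\frac12,\frac12)^r$ be congruent to $k\theta$ modulo $\mathbb Z^r$.

**Definition 2.1** The function $v$ is *regular* if $r\ge1$ and, for some choice of $\theta$, there are independent linear forms $L_1,\dots,L_r$ on $\mathbb R^r$, with $L_1(\xi)=b\cdot\xi$ if $b\neq0$, such that for every $\varepsilon>0$
$$\prod_{i=1}^r|L_i(\xi(k))|\ge k^{-1-\varepsilon}\quad\text{for all sufficiently large }k.\tag{4}$$

**Lemma 2.2** *If the costs are algebraic and $r\ge1$, then $v$ is regular.*

PROOF. We use Schmidt's subspace theorem [11]. It states that, for $n$ independent linear forms in $n$ variables with algebraic coefficients and for $\varepsilon'>0$, the non-zero $x\in\mathbb Z^n$ at which the product of the forms is less than $|x|^{-\varepsilon'}$ in absolute value lie in finitely many rational hyperplanes through the origin.

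Choose the $\theta_i$ as integer combinations of the $\kappa_j$. By Lemma 2.1, $\theta$ and $b$ are algebraic, so the $L_i$ can be taken algebraic. Apply the theorem, with $\varepsilon'=\varepsilon/2$, to the forms $k$ and $L_i(k\theta-p)$ in $(k,p)\in\mathbb Z^{1+r}$. If (4) fails for infinitely many $k$, then infinitely many points $(k,p)=(k,k\theta-\xi(k))$ satisfy one non-trivial rational equation $a_0k+a\cdot p=0$. Dividing by $k$ and letting $k\to\infty$ gives $a_0+a\cdot\theta=0$, a contradiction. □

**Example 2.1** Consider $m$ batch types and fractional production,
$$v(s)=\min\{qy+\bar qz:\ y+\bar wz\ge s,\ y\in\mathbb R_+,\ z\in\mathbb Z^m_+\},$$
with positive costs, rational sizes $\bar w_i\in(0,1]$, and $\bar w_1=\bar q_1=1$. Suppose that (ii) holds and that no batch is redundant, in the sense that $v(\bar w_i)=\bar q_i$ for all $i$.

These conditions hold, for instance, if $\bar w_m<\dots<\bar w_2\le\frac12<\bar q_m<\dots<\bar q_2<1$ and $q$ is large. Then two small batches can be replaced by one of type 1. For $s\ge1$ and $q\ge2$, a solution that uses at most one small batch and none of type 1 costs at least $q(s-\frac12)\ge1+q(s-1)$. So some optimal solution has $z_1\ge1$, which gives (ii).

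We claim that, outside a Lebesgue null set of costs $(q,\bar q_2,\dots,\bar q_m)$, every such $v$ is regular with $r=m$ and $D=m+1$. Put $\theta:=\bar q/q$. We may assume that $1,\theta_1,\dots,\theta_m$ are rationally independent.

Since $v(s)=\min_z\{\bar qz+q(s-\bar wz)^+\}$, the cdf $F$ is continuous and alternates between pieces of slope $q$ and flat pieces. The levels of the flat pieces are $0=\bar qz^0<\dots<\bar qz^J=1$ for certain $z^j\in\mathbb Z_+^m$. Each $\bar q_i$ is such a level. Otherwise $v$ would rise just left of $\bar w_i$, giving $\bar q_i=\bar qz+q(\bar w_i-\bar wz)$ for some $z$ with $\bar wz<\bar w_i$, contrary to independence. Hence the $z^j$ include all unit vectors $e_i$, with $z^0=0$ and $z^J=e_1$.

The $j$th rising piece starts at a rational point and has length $(z^j-z^{j-1})\cdot\theta$. So $\gamma_j=q$ and $u_j=z^j-z^{j-1}$. These vectors generate $\mathbb Z^m$, and $b=qe_1\neq0$. Take $L_1=q\xi_1$ and $L_i=\xi_i$ for $i\ge2$. The set of $\theta\in[0,1]^m$ with $\prod_i\|k\theta_i\|<k^{-1-\varepsilon}$ has measure $O(k^{-1-\varepsilon}\log^{m-1}k)$. By the Borel–Cantelli lemma, (4) holds for almost all $\theta$, and hence for almost all costs. ◁

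**Lemma 2.3** *Let $v$ be regular and $\varepsilon>0$. For all positive multiples $k$ of $W_1$,*
$$k^{-1/r-\varepsilon}\lesssim A(k)\lesssim|\xi(k)|,\qquad |P(k)|\gtrsim k^{-2/D-\varepsilon}.$$

PROOF. Write $\xi=\xi(k)$, so that $k\kappa_j\equiv u_j\cdot\xi$ modulo 1. Because the $u_j$ generate $\mathbb Z^r$, we have $|\xi|\lesssim\sum_j\|u_j\cdot\xi\|\lesssim|\xi|$. From $\|s\|/2\le\langle s\rangle(1-\langle s\rangle)\le\|s\|$ and $1-\cos2\pi s\ge8\|s\|^2$ we obtain
$$|\xi|\lesssim A(k)\lesssim|\xi|,\qquad |\xi|^2\lesssim\operatorname{Re}P(k).$$
Also $|\operatorname{Im}P(k)-2\pi b\cdot\xi|\lesssim|\xi|^2$, so that $|b\cdot\xi|\lesssim|P(k)|$.

The product in (4) is therefore $\lesssim A(k)^r$, and also $\lesssim|P(k)|^{D/2}$. This proves the lower bounds for large $k$. The finitely many other $k$ affect only the constants, since $\xi(k)\ne0$. □

## 3. The recourse function with finitely many scenarios

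It is convenient to let $\mu$ be the distribution of $-\omega$ and to study
$$R(s):=Q(-s)=(v*\mu)(s).$$
Let $U_n$ be the uniform distribution on $\{0,\frac1n,\dots,\frac{n-1}n\}$, and let $\Lambda_n:=\frac1n\sum_{k\ge0}\delta_{k/n}$. By (2),
$$(v*U_n)''=\chi*\Lambda_n.\tag{5}$$

### 3.1 Lower bounds

Let $\psi$ be the function of period 1 that equals $v(s)-s$ for $s\ge0$, and put $\Phi:=\psi*\mu$. The measure $\psi''$ is the periodic repetition of $\chi$. So the Fourier coefficients of $\Phi$ are $O(k^{-2})$, and by (3)
$$\hat\Phi(k)=-\frac{\hat\mu(k)P(k)}{(2\pi k)^2},\qquad k\in W_0\mathbb Z\setminus\{0\}.\tag{6}$$

**Lemma 3.1** *If $\omega$ has finitely many realizations, then $\max\Phi-\min\Phi\le2d(\omega)$.*

PROOF. For large $s$ we have $R(s)=s+\mathbb E[\omega]+\Phi(s)$. In that range choose a minimizer $s_0$ of $\Phi$ and a maximizer $s_1\in[s_0,s_0+1]$. Let $\tilde R$ be convex with $\sup|R-\tilde R|\le a$. The convex function $\tilde R(s)-s-\mathbb E[\omega]$ is at most $\min\Phi+a$ at $s_0$ and $s_0+1$, hence also at $s_1$. But at $s_1$ it is at least $\max\Phi-a$. □

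The next bounds need no arithmetic assumption on the costs.

**Theorem 3.1** *Let $v$ be continuous, and let $W$ be a positive multiple of $W_0$.*

*(a) If $\omega$ has at most $N$ realizations, then*
$$d(\omega)\ge\min_{1\le h<2N}\frac{|P(hW)|}{(2\pi hW)^2}.$$

*(b) If $\omega$ consists of $N$ equally likely scenarios, then*
$$d(\omega)\ge\frac{A(NW)}{4(NW)^2}.$$

PROOF. (a) We use a classical power sum argument, see [7, Chapter 5]. Write $\mu=\sum_lp_l\delta_{t_l}$. The Fejér kernel $K(x):=\sum_{|h|<2N}(1-\frac{|h|}{2N})e^{2\pi ihx}$ is non-negative and $K(0)=2N$. Hence
$$\sum_{|h|<2N}|\hat\mu(hW)|^2\ge\sum_{l,l'}p_lp_{l'}K\big(W(t_l-t_{l'})\big)\ge2N\sum_lp_l^2\ge2.$$
The term $h=0$ equals 1, so the other terms add up to at least 1. By Lemma 3.1, $\Phi$ is within $d(\omega)$ of a constant. Parseval's identity then gives $d(\omega)^2\ge\sum_{k\ne0}|\hat\Phi(k)|^2$. Now apply (6) and $|P(-k)|=|P(k)|$.

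(b) Put $n:=NW$ and $\mu':=\mu*U_W$. All atoms of $\mu'$ have mass in $\frac1n\mathbb Z$. Its transform equals $\hat\mu(k)$ if $W$ divides $k$, and vanishes at the other integers. The periodic function
$$X_j(s):=\mu'\big((s-\kappa_j,s]+\mathbb Z\big)$$
has mean $\kappa_j$, and its Fourier coefficients for $k\neq0$ are $\hat\mu'(k)(1-e^{-2\pi ik\kappa_j})/(2\pi ik)$. Since $|1-e^{ix}|^2=2\operatorname{Re}(1-e^{ix})$, Parseval's identity and (6) yield
$$\frac12\sum_j\gamma_j\int_0^1(X_j-\kappa_j)^2ds=\sum_{k\in W\mathbb Z\setminus\{0\}}\frac{|\hat\mu(k)|^2\operatorname{Re}P(k)}{(2\pi k)^2}=\int_0^1\Phi\,ds-\int\Phi\,d\mu'.$$
The right-hand side is at most $2d(\omega)$ by Lemma 3.1. The function $nX_j$ is integer-valued with mean $n\kappa_j$, so its variance is at least $\langle n\kappa_j\rangle(1-\langle n\kappa_j\rangle)$. The left-hand side is therefore at least $A(n)/(2n^2)$. □

### 3.2 Equally likely scenarios

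Equally spaced scenarios nearly attain the second bound. As convex approximation we take a linear interpolant, like the $\alpha$-approximations of [4, 15] but on a finer grid.

**Lemma 3.2** *If $n$ is a multiple of $W_0$ and $\mu=U_n$, then $d(\omega)\le A(n)/(2n^2)$.*

PROOF. By (2),
$$R(s)-R(s-1/n)=F(s)/n,\tag{7}$$
which is non-decreasing in $s$. So the linear interpolant $\tilde R$ of $R$ on $\frac1n\mathbb Z$ is convex.

By (5), all positive atoms of $R''$ lie on the grid. In the interior of a cell, each $j$ contributes at most one atom, of mass $-\gamma_j/n$ and at relative position $\langle n\kappa_j\rangle$. Such an atom adds to $R-\tilde R$ a tent function of height $\gamma_j\langle n\kappa_j\rangle(1-\langle n\kappa_j\rangle)/n^2$. Thus $0\le R-\tilde R\le A(n)/n^2$, and it remains to shift $\tilde R$ up by half this amount. □

In particular, if $W_0=1$, equal spacing is optimal within a factor 2 among all choices of exactly $N$ equally likely scenarios.

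**Corollary 3.1** *If $v$ is regular, then $\bar d_N=N^{-2-1/r+o(1)}$.*

PROOF. Theorem 3.1(b) with $W=W_1$ and Lemma 2.3 give $\bar d_N\gtrsim N^{-2-1/r-\varepsilon}$.

For $N\ge W_1$, Dirichlet's theorem on simultaneous approximation provides a positive multiple $n\le N$ of $W_1$ with $|\xi(n)|\lesssim N^{-1/r}$. By Lemma 2.3, $n^{-1/r-\varepsilon}\lesssim A(n)\lesssim N^{-1/r}$, so that $n\gtrsim N^{1/(1+r\varepsilon)}$. Lemma 3.2 now gives $\bar d_N\lesssim N^{-1/r-2/(1+r\varepsilon)}$. □

**Remark 3.1** Suppose that $v$ has a jump of size $a>0$. Since $v$ is non-decreasing and some scenario has probability at least $1/N$, the function $Q$ has a jump of size at least $a/N$. Finite convex functions are continuous, so $d_N\ge a/(2N)$. On the other hand, (7) does not require continuity. It shows that for $\mu=U_N$ the interpolant is convex and within $1/N$ of the monotone function $R$. Hence $a/(2N)\le d_N\le\bar d_N\le1/N$.

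### 3.3 Exact convexity

**Corollary 3.2** *Let $v$ be continuous. Some distribution with finitely many realizations makes $Q$ convex if and only if $r=0$. In that case, let $L$ be the least positive multiple of $W_0$ with $L\kappa_j\in\mathbb Z$ for all $j$. Then the least number of realizations needed lies between $L/W_0$ and $L$.*

PROOF. If $r=0$, apply Lemma 3.2 with $n=L$.

Conversely, if $Q$ is convex, then $\Phi$ is constant by Lemma 3.1. So $\hat\mu(hW_0)P(hW_0)=0$ for all $h\ne0$. Taking real parts shows that $P(k)=0$ only if all $k\kappa_j$ are integers.

If $r\ge1$, it follows that $W_0\omega$ is uniformly distributed modulo 1, which is impossible. If $r=0$, then $\hat\mu(hW_0)=0$ unless $L/W_0$ divides $h$. The distribution of $W_0\omega$ modulo 1 is then invariant under translation by $W_0/L$, so it has at least $L/W_0$ atoms. □

This number can be doubly exponential for a model of polynomial size.

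**Example 3.1** Let $\ell\ge3$ and $M:=2^\ell-1$. Define
$$g(y):=\frac1M\min_{j=0,\dots,M}\Big\{M-j+\frac{j(j+1)}2\,y\Big\},$$
$$v(s):=\min\{z+g(y):\ z+y\ge s,\ z\in\mathbb Z_+,\ 0\le y\le1\}.$$
To obtain a linear formulation, write $j=\sum_{i=0}^{\ell-1}2^i(1-\beta_i)$ with binary $\beta_i$. Then $M-j=\sum_i2^i\beta_i$, and $j(j+1)y$ is a positive combination of the products $(1-\beta_i)(1-\beta_l)y$. Each product is the least $y_{il}\ge0$ with $y_{il}\ge y-\beta_i-\beta_l$. The model thus has $O(\ell^2)$ variables and constraints, and its data have $O(\ell)$ bits each.

The function $g$ is concave and increasing on $[0,1]$, with $g(0)=0$ and $g(1)=1$. Hence $v(s)=\lfloor s\rfloor+g(\langle s\rangle)$ for $s\ge0$, and $W_0=1$. The kinks of $g$ in $(0,1)$ are at $\frac12,\frac13,\dots,\frac1M$. By Corollary 3.2, the least number of scenarios for which $Q$ can be convex is exactly
$$\operatorname{lcm}(1,\dots,M)\ge2^{M}=2^{2^\ell-1},$$
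where the inequality holds for all $M\ge7$ by [8]. Yet a demand that is uniform on $[0,1]$ satisfies (1) and makes $Q$ convex. ◁

## 4. Attaining the lower bound with unequal probabilities

By (6), good scenarios should make $\hat\mu(k)$ small wherever $P(k)$ is not. Now $P$ is the characteristic exponent of a random walk that makes a step $\kappa_j$ at rate $\gamma_j$. This suggests using the positions of that walk as scenarios. Doing so controls the periodic part of $R$. A second construction handles the arguments for which only some scenarios lead to a shortage.

### 4.1 A random walk along the concave kinks

For $t\ge1$, let $T_t$ have the gamma distribution with shape $D+2$ and scale $t$. Given $T_t$, let $Y_1,\dots,Y_J$ be independent Poisson variables with means $\gamma_jT_t$. Put $S_t:=\sum_jY_j\kappa_j$. For any random variable $S$, define
$$B_W(S):=\sum_{k\in W\mathbb Z\setminus\{0\}}\big|\mathbb E[e^{-2\pi ikS}]\big|\,\frac{|P(k)|}{(2\pi k)^2}.$$
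The next proof combines a separation argument with dyadic summation, as in [3].

**Lemma 4.1** *Let $v$ be regular, $W$ a positive multiple of $W_1$, and $0<\varepsilon<1$. Then $B_W(S_t)\lesssim t^{-1-D+\varepsilon}$ for $t\ge1$.*

PROOF. Since $\operatorname{Re}P\ge0$,
$$\big|\mathbb E[e^{-2\pi ikS_t}]\big|=\big|\mathbb E[e^{-T_tP(k)}]\big|=|1+tP(k)|^{-D-2}\le\max\{1,t|P(k)|\}^{-D-2}.$$
The identity $1-xy=(1-x)+(1-y)-(1-x)(1-y)$ and the Cauchy–Schwarz inequality give
$$|P(k+l)|\le|P(k)|+|P(l)|+2\sqrt{|P(k)|\,|P(l)|},$$
a standard property of negative definite functions [1].

Put $D':=D-\varepsilon$ and $K_\lambda:=\{k\in W\mathbb Z:|P(k)|\le\lambda\}$. Distinct $k,l\in K_\lambda$ satisfy $|P(k-l)|\le4\lambda$, so that $|k-l|\gtrsim\lambda^{-D'/2}$ by Lemma 2.3. As $0\in K_\lambda$, it follows that $\sum_{k\in K_\lambda\setminus\{0\}}k^{-2}\lesssim\lambda^{D'}$, uniformly in $\lambda>0$.

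Group the terms of $B_W(S_t)$ by the least integer $h\ge0$ with $|P(k)|\le2^h/t$. This gives
$$B_W(S_t)\lesssim\sum_{h\ge0}2^{-h(D+2)}(2^h/t)^{1+D'}\lesssim t^{-1-D'}.\qquad\square$$

### 4.2 From the periodic part to the whole line

Given $W$, write $\kappa_j=a_j+\tau_j$ with $a_j\in\frac1W\mathbb Z$ and $0\le\tau_j<\frac1W$.

**Lemma 4.2** *For every $\eta>0$ there exist a multiple $W\ge1/\eta$ of $W_1$ and a random variable*
$$Z=Z_0/W-\sum_{j=1}^JZ_j\tau_j,\qquad\mathbb E|Z|\le2\eta,$$
*where $Z_0,\dots,Z_J$ are integer-valued with exponentially decaying tails, with the following property. Let $S$ be any random variable, let $U\sim U_W$, and let $S,U,Z$ be independent. Then there is an $\alpha\in\mathbb R$ such that, with $V\in[0,\frac1W)$ the residue of $S+\alpha$ modulo $\frac1W$,*
$$d\big(-(U+Z+V)\big)\le B_W(S).$$

PROOF. Write $\Lambda:=\Lambda_W$ and $\zeta:=\sum_j\gamma_j(\delta_0-\delta_{\tau_j})$. All measures below have uniformly bounded variation on unit intervals, so they can be convolved with finite measures.

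*Step 1: choice of $Z$.* Let $\chi^\flat$ arise from $\chi$ by moving each negative atom from $\kappa_j$ to $a_j$. Then
$$\chi=\chi^\flat+\sum_j\gamma_j\,\delta_{a_j}*(\delta_0-\delta_{\tau_j}).$$
Let $\Lambda^j$ be the restriction of $\Lambda$ to $[0,a_j)$. It has mass $a_j\le1$, and $\delta_{a_j}*\Lambda=\Lambda-\Lambda^j$. With $\sigma:=\chi^\flat*\Lambda$ we obtain
$$\chi*\Lambda=\sigma+\sum_j\gamma_j\,\Lambda^j*(\delta_{\tau_j}-\delta_0)+\Lambda*\zeta.\tag{8}$$
The measure $\sigma$ is carried by $\frac1W\mathbb Z$. Its mass at $k/W$ is $1/W$ times the left derivative of $F$ at $(k+1)/W$. So $\sigma$ is non-negative and supported in $[0,1)$. Its total mass is a Riemann sum for $\int_0^1F'=1$, and hence is at least $\frac12$ for large $W$.

Choose $\beta\in(0,1)$ with $(1-\beta)\sum_j\gamma_j\le\frac12e^{-2/\eta}$. This choice does not depend on $W$. Take $Z_0,\dots,Z_J$ independent, with
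$$\Pr\{Z_0=l\}\propto e^{-|l|/(\eta W)}\quad(l\in\mathbb Z),\qquad\Pr\{Z_j=l\}=(1-\beta)\beta^l\quad(l\in\mathbb Z_+,\ j\ge1).$$
Since $\mathbb E|Z_0|=1/\sinh(1/(\eta W))\le\eta W$, we have $\mathbb E|Z|\le\eta+J/((1-\beta)W)$. Fix $W\ge1/\eta$ so large that this is at most $2\eta$ and that $\sigma$ has mass at least $\frac12$.

The distribution $\Gamma$ of $Z$ satisfies
$$e^{-1/\eta}\,\Gamma\le\Gamma*\delta_a\le e^{1/\eta}\,\Gamma\quad\big(a\in[0,1]\cap\tfrac1W\mathbb Z\big),\qquad\Gamma*\delta_{\tau_j}\ge\beta\,\Gamma.$$
Indeed, these inequalities hold for the distributions of $Z_0/W$ and $-Z_j\tau_j$, respectively, and they are preserved under convolution. Therefore
$$\Gamma*\sigma\ge\tfrac12e^{-1/\eta}\,\Gamma,\qquad\Gamma*\Lambda^j*(\delta_{\tau_j}-\delta_0)\ge-(1-\beta)e^{1/\eta}\,\Gamma.$$
By (8) and the choice of $\beta$,
$$\Gamma*\chi*\Lambda\ge\Gamma*\Lambda*\zeta.\tag{9}$$

*Step 2: choice of $\alpha$.* Let $\rho$ be the distribution of $V$, and put $\tilde\rho:=\frac1W\sum_{k\in\mathbb Z}\rho*\delta_{k/W}$. Then $\rho*\Lambda=1_{[0,\infty)}\tilde\rho$. Since all $\tau_j\ge0$,
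$$\rho*\Lambda*\zeta=\sum_j\gamma_j\Big(1_{[0,\infty)}\tilde\rho-1_{[\tau_j,\infty)}(\tilde\rho*\delta_{\tau_j})\Big)\ge1_{[0,\infty)}(\tilde\rho*\zeta).\tag{10}$$
For $k\in W\mathbb Z$ we have $\hat\zeta(k)=P(k)$ and $\hat\rho(k)=e^{-2\pi ik\alpha}\,\mathbb E[e^{-2\pi ikS}]$. Comparing Fourier coefficients shows that $\tilde\rho*\zeta=H''$, where
$$H(s):=-\sum_{k\in W\mathbb Z\setminus\{0\}}\frac{\hat\rho(k)P(k)}{(2\pi k)^2}\,e^{2\pi iks}.$$
The function $H$ is real, continuous and periodic, with $|H|\le B_W(S)$. It has one-sided derivatives because $H''$ is a measure.

Changing $\alpha$ translates $H$. Choose $\alpha$ so that $H$ is minimal at 0, and put $H_+(s):=H(\max\{s,0\})$. Then $H'(0-)\le0$, and so
$$H_+''=1_{[0,\infty)}H''+H'(0-)\,\delta_0\le1_{[0,\infty)}H''.\tag{11}$$

*Step 3: the convex approximation.* For $R=v*U_W*\Gamma*\rho$, relations (5) and (9)–(11) give
$$R''=\rho*\Gamma*\chi*\Lambda\ \ge\ \Gamma*\rho*\Lambda*\zeta\ \ge\ \Gamma*H_+''.$$
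Hence $R-\Gamma*H_+$ is convex. It differs from $R$ by at most $B_W(S)$. □

### 4.3 The sharp exponent

It remains to count scenarios. Up to time $t$, a walk without drift stays mostly within a ball containing about $t^{r/2}$ lattice points. A walk with drift stays within a tube containing about $t^{(r+1)/2}$ points. In both cases the count is $t^{D/2}$.

**Theorem 4.1** *Assume (i)–(iii), and let $v$ be continuous and regular. Then*
$$d_N=N^{-2-2/D+o(1)}.$$
*Moreover, for every $\omega$ with a pdf of the form (1), there are random variables $\omega_N$ with at most $N$ realizations that converge in distribution to $\omega$ and satisfy $d(\omega_N)=N^{-2-2/D+o(1)}$.*

PROOF. Theorem 3.1(a) with $W=W_1$ and Lemma 2.3 give $d_N\gtrsim N^{-2-2/D-\varepsilon}$ for every $\varepsilon>0$.

For the upper bound, fix $\varepsilon,\eta\in(0,1)$ and apply Lemma 4.2 with $S=S_t$. Note that $W$ and $Z$ do not depend on $t$. Let $E$ be the event that
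$$T_t\le t^{1+\varepsilon},\qquad|Y_j-\gamma_jT_t|\le t^{1/2+\varepsilon}\ \ (1\le j\le J),\qquad|Z_j|\le t^\varepsilon\ \ (0\le j\le J).$$
The probability that $E$ fails decreases faster than any power of $t$. For $T_t/t$ and the $Z_j$ this follows from their exponential tails. Given $T_t\le t^{1+\varepsilon}$, the central moment of $Y_j$ of order $2l$ is $O(t^{(1+\varepsilon)l})$. Markov's inequality then bounds the remaining probability by $O(t^{-\varepsilon l})$, for every fixed $l$.

Put $\omega':=-U-(Z+V)1_E$. Since $v$ is Lipschitz continuous, the recourse functions of $\omega'$ and $-(U+Z+V)$ differ uniformly by at most a constant times $\mathbb E[|Z+V|\,1_{E^c}]$. By the Cauchy–Schwarz inequality, this also decreases faster than any power of $t$. Lemmas 4.1 and 4.2 thus give
$$d(\omega')\lesssim t^{-1-D+\varepsilon}.$$

Because $W(\kappa_j-u_j\cdot\theta)\in\mathbb Z$, the value of $V$ is determined by the lattice point $\sum_jY_ju_j\in\mathbb Z^r$. On $E$, this point lies within $O(t^{1/2+\varepsilon})$ of the segment $\{xb:0\le x\le t^{1+\varepsilon}\}$. Whether or not $b=0$, there are $O(t^{D/2+r\varepsilon})$ such points. On $E$ the variable $Z$ takes $O(t^{(J+1)\varepsilon})$ values, and $U$ takes $W$ values.

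So $\omega'$ has at most $K_0\,t^{D/2+(r+J+1)\varepsilon}$ realizations, with $K_0$ independent of $t$. For $N\ge K_0$ choose $t$ to make this number equal to $N$. Then
$$d(\omega')\lesssim N^{-\frac{1+D-\varepsilon}{D/2+(r+J+1)\varepsilon}},\tag{12}$$
and the exponent tends to $-2-2/D$ as $\varepsilon\downarrow0$.

Finally, (1) says that $\omega$ is distributed as $\varphi-U_\infty$, where $\varphi$ has cdf $G$ and $U_\infty$ is independent and uniform on $[0,1]$. Approximate $\varphi$ within $\eta$ in mean by a variable $\varphi'$ with finitely many values, and take it independent of $\omega'$. The recourse function of $\varphi'+\omega'$ is an average of translates of that of $\omega'$, so $d(\varphi'+\omega')\le d(\omega')$. The number of realizations grows only by a constant factor, so the rate (12) is preserved.

The Wasserstein-1 distance between $\varphi'+\omega'$ and $\omega$ is at most $\eta+\frac1W+\mathbb E|Z|+\frac1W\le5\eta$. Letting $\varepsilon$ and $\eta$ tend to zero sufficiently slowly with $N$ gives the sequence $\omega_N$. □

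Together with Lemma 2.2, Remark 3.1 and Corollaries 3.1 and 3.2, this proves the classification in the Introduction. For regular $v$, unequal probabilities give a strictly better exponent whenever $r\ge2$ or $b=0$.

**Example 4.1** Take the model of Example 2.1 with batch sizes $1$ and $\frac12$, and with $q\ge2$ and $\frac12<\bar q_2<1$. Here $W_0=2$, and the concave kinks are at $\bar q_2/q$ and $\frac12+(1-\bar q_2)/q$, both of size $q$.

| $q$ | $\bar q_2$ | $r$ | $D$ | $d_N$ | $\bar d_N$ |
|---|---|---|---|---|---|
| $2$ | $3/4$ | 0 | 0 | $0$ for $N\ge8$ | $0$ for $N\ge8$ |
| $2$ | $1/\sqrt2$ | 1 | 1 | $N^{-4+o(1)}$ | $N^{-3+o(1)}$ |
| $\sqrt5$ | $1/\sqrt2$ | 2 | 3 | $N^{-8/3+o(1)}$ | $N^{-5/2+o(1)}$ |

In the second row the two kink positions add up to 1, so that the drift vanishes. ◁

**Remark 4.1** Some arithmetic assumption is needed in Theorem 4.1. With one batch type and $q>1$ we have $W_0=1$ and $A(n)\le q\|n/q\|$. If $1/q$ is a Liouville number, Lemma 3.2 shows that $d_N$ decreases faster than any power of $N$ along a subsequence.

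## 5. Summary and concluding remarks

For the models of [15] with rational constraint data, we determined how close to convex a recourse function with $N$ scenarios can be. The classification covers all algebraic costs, and almost all costs in the batch models of Example 2.1. For continuous value functions in these classes, suitable scenarios admit convex approximations with error $o(N^{-2})$, whereas the total variation bound of [15] never falls below $1/(2N)$. The exponents in Corollary 3.1 and Theorem 4.1 cannot be improved by any choice of scenarios or of approximation.

The upper bounds concern specially constructed scenarios, and they measure the distance of the scenario model to convexity. They do not give a rate at which that model approaches one with continuous demand.

We have not determined the factors $N^{o(1)}$. Irrational batch sizes also remain open: their convex kinks need not lie on a grid, so that (3) and the random walk interpretation are lost.
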